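\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[3]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ren}{\mathcal R}
\newcommand{\Sh}{\mathcal S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\hX}{\widehat X}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
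\DeclareMathOperator{\prox}{prox}

\title{Second-Order R\'enyi Tracking Bounds for\\ Langevin Monte Carlo with Nonsmooth Moving Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Langevin Monte Carlo (LMC) with a target that is updated in stages. Each potential is the sum of a smooth, possibly nonconvex function and a convex Lipschitz function. Under a log-Sobolev inequality, we sharpen the R\'enyi tracking recursion of Xin, Zhan and Zhang, at every finite order $q\ge2$. When the step sizes decrease within short blocks, a stage with $N$ steps in dimension $d$ has discretization error $\widetilde O(d/N^2)$ instead of $O(d/N)$, and the smoothness of the Lipschitz part enters only through a logarithm. A target update is charged a shifted R\'enyi divergence, which can save a factor of the condition number $\kappa$. For successive Moreau envelopes of a Lipschitz penalty, R\'enyi error $\epsilon$ is reached after $\widetilde O(\kappa^{3/2}\sqrt{d/\epsilon})$ updates; the previous bound was of order $d/\epsilon^2$. The dependence on $d$ and $\epsilon$ is optimal, up to logarithms, among all deterministic schedules. With a constant step size, $\widetilde\Omega(\epsilon^{-2/3})$ updates can be necessary.
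\end{abstract}

\tableofcontents

\section{Introduction}

Langevin Monte Carlo (LMC) draws approximate samples from a density $\pi\propto e^{-V}$ on $\R^d$ by repeating the update
\begin{equation}\label{eq:lmc}
X\leftarrow X-h\nabla V(X)+\sqrt{2h}\,\xi,\qquad \xi\sim N(0,I_d).
\end{equation}
This is the Euler scheme of the diffusion
\begin{equation}\label{eq:diffusion}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
In annealing and smoothing methods the potential changes during the run. Stage $i$ uses a potential $V_i$, with Gibbs measure $\pi_i\propto e^{-V_i}$, for $N_i$ steps whose sizes add up to $T_i$. We write $\mu_0$ for the initial law and $\mu_i$ for the law at the end of stage $i$.

Suppose that $\pi_i$ satisfies a log-Sobolev inequality (LSI) with constant $C_i$. For small equal steps and $T_i\le 2C_i\log 2$, Xin, Zhan and Zhang \cite[Theorem~3.3]{XZZ} proved
\begin{equation}\label{eq:old}
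\Ren_2(\mu_i\|\pi_{i+1})\le e^{-T_i/(12C_i)}\Ren_2(\mu_{i-1}\|\pi_i)
+\frac{400\,d\operatorname{Lip}(\nabla V_i)^2T_i^2}{N_i}
+\Ren_{24C_i/T_i}(\pi_i\|\pi_{i+1}),
\end{equation}
where $\Ren_q$ is the R\'enyi divergence. Their main application is to $V=f+g$, where $\nabla f$ is $L_f$-Lipschitz and the nonsmooth convex term $g$ is replaced by Moreau envelopes $g_{\lambda_i}$ with $\lambda_i\downarrow0$. When $g$ is $G$-Lipschitz, as in all their examples, their bound \cite[Theorem~4.4 and Proposition~4.5]{XZZ} on the number of updates needed for $\Ren_{4/3}\le\epsilon$ is
\begin{equation}\label{eq:oldcomplexity}
O\Big(\frac{d\,\CL^2G^4}{\epsilon^2}\Big)+\widetilde O\Big(\frac{d\,\CL^2(L_f+G^2)^2}{\epsilon}\Big).
\end{equation}

The recursion \eqref{eq:old} loses in three places. Its middle term is of first order in the step size. That term also grows like $\lambda_i^{-2}$ as the smoothing is removed. Finally, its last term charges every motion of the target at the slowest relaxation rate. We remove all three losses. The update \eqref{eq:lmc} is kept, and only the step sizes within a stage are changed. A \emph{graded block} of length $S$ with $n$ steps uses the step sizes
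\begin{equation}\label{eq:grid}
S\,(t_{k+1}-t_k),\quad k=0,\dots,n-1,\qquad\text{where } t_k=1-(1-k/n)^3 .
\end{equation}
Stage $i$ consists of $m_i$ graded blocks of length $S_i=T_i/m_i$ with $n_i$ steps each, so $N_i=m_in_i$.

\paragraph{Contributions.} Throughout, $\widetilde O$ hides logarithmic factors and constants that depend on the R\'enyi order.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:tracking} is a tracking recursion for $V_i=f_i+g_i$, where $\nabla f_i$ is $L_i$-Lipschitz and $g_i$ is convex and $G_i$-Lipschitz. With $K_i=L_i+G_i^2$, its discretization term is $\widetilde O(d(1+K_iT_i)^3/N_i^2)$. The constant $\operatorname{Lip}(\nabla g_i)$ appears only inside a logarithm. The cost of a target update is a shifted R\'enyi divergence, which gives the correct order of the lag behind a drifting target (Corollary~\ref{cor:drift}).
\item Theorem~\ref{thm:moreau} replaces \eqref{eq:oldcomplexity} by $\widetilde O(\kappa^{3/2}\sqrt{d/\epsilon})$, where $\kappa=\CL(L_f+G^2)$. It holds at every finite R\'enyi order.
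\item Proposition~\ref{prop:lower} shows that no deterministic schedule improves on $\sqrt{d/\epsilon}$. It also shows that a constant step size can require $\widetilde\Omega(\epsilon^{-2/3})$ updates. In particular, Theorem~\ref{thm:tracking} is false for equal steps.
\end{itemize}

\paragraph{Related work}
R\'enyi bounds for LMC with a fixed smooth target under an LSI were proved in \cite{VW,CELSZ}, and \eqref{eq:old} builds on \cite{CELSZ}. Moving targets were studied in Kullback--Leibler (KL) divergence in \cite{GTC,CKSV,HZ}. The discretization errors in these works are of first order in the step size. For smooth strongly convex potentials, Pedrotti and Whalley \cite{PW} obtained a Wasserstein bias of order $h\sqrt d$ without third derivatives. Their constant is proportional to the smoothness, so it degenerates along a Moreau path.

The Moreau--Yosida algorithm MYULA is due to \cite{DMP}, and successive envelopes were proposed in \cite{HFZP}. For strongly convex $f$ and Lipschitz $g$, Xin and Zhang \cite{XZ1,XZ2,XZ3} improved the accuracy dependence of MYULA in three steps. The last of these papers reaches $W_2$ error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ updates at fixed $\kappa$. It is the strongest earlier bound for this scheme that we know. By Talagrand's inequality, Theorem~\ref{thm:moreau} gives $\widetilde O(\sqrt d/\varepsilon)$ in that setting, from a start with finite R\'enyi divergence. It also controls a stronger divergence and does not need $f$ to be convex. Samplers with a rejection step achieve polylogarithmic dependence on the accuracy \cite{FYC,CCDR,LC}. Our upper and lower bounds concern the unadjusted update \eqref{eq:lmc}, not the query complexity of general algorithms.

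Several ideas in the proof have earlier sources. Expanding the weak error along the backward Kolmogorov equation, and integrating by parts on Wiener space, go back to \cite{TT,BT}. Bencheikh and Jourdain \cite{BJ} proved weak order one in total variation, up to a logarithm, for bounded drifts with suitably integrable divergence and for one-dimensional drifts of bounded variation. Graded grids are a classical remedy for singular integrands; see \cite{NS} for a nonuniform grid in strong approximation with irregular drift. Replacing the worst-case Moreau curvature by its average is the theme of \cite{XZ1,XZ3}. Shifted R\'enyi divergences were introduced in \cite{FMTT}, and with sub-Gaussian shifts in \cite{AC}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix, and $\|\cdot\|_p$ for the $L^p$ norm of $|\cdot|$. The conjugate exponent of $p$ is $p'=p/(p-1)$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

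\paragraph{R\'enyi divergence.}
For $q>1$ and $\mu\ll\nu$, set $\Ren_q(\mu\|\nu)=q'\log\|d\mu/d\nu\|_{L^q(\nu)}$; otherwise the value is $+\infty$. This quantity is nondecreasing in $q$ and dominates $\KL(\mu\|\nu)$. By duality,
\begin{equation}\label{eq:dual}
e^{\Ren_q(\mu\|\nu)/q'}=\sup\big\{\mu(\psi):\ \psi\ge0,\ \|\psi\|_{L^{q'}(\nu)}\le1\big\}.
\end{equation}
We shall also use $e^{(q-1)\Ren_q(\mu\|\nu)}-1=\int\Psi_q(d\mu/d\nu)\,d\nu$, where $\Psi_q(z)=z^q-1-q(z-1)\ge0$.

For $\alpha>1$ and $\gamma>0$, define the shifted divergence
\begin{equation}\label{eq:shifted}
\Sh_{\alpha,\gamma}(\mu\|\nu)=\inf\Big\{\Ren_\alpha(\law(Y)\|\nu)+\frac1\alpha\log\E e^{\alpha\gamma|X-Y|^2}\Big\},
\end{equation}
where the infimum is over all pairs $(X,Y)$ with $X\sim\mu$. Taking $Y=X$ gives $\Sh_{\alpha,\gamma}\le\Ren_\alpha$.

\paragraph{Log-Sobolev and Harnack inequalities.}
The measure $\pi$ satisfies an LSI with constant $C$ if $\operatorname{Ent}_\pi(\psi^2)\le2C\int|\nabla\psi|^2d\pi$ for all smooth $\psi$. By the Holley--Stroock principle, adding a function of oscillation $b$ to the potential multiplies $C$ by at most $e^b$ \cite{BGL}.

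Let $\nabla V$ be Lipschitz, and let $P_t$ be the semigroup of \eqref{eq:diffusion}. If $\pi\propto e^{-V}$ satisfies an LSI with constant $C$, then Gross's theorem \cite{Gross,BGL} gives
\begin{equation}\label{eq:hyper}
\|P_t\psi\|_{L^b(\pi)}\le\|\psi\|_{L^a(\pi)}\qquad\text{for } a,b>1 \text{ with } b-1\le(a-1)e^{2t/C}.
\end{equation}
If $V+L|\cdot|^2/2$ is convex and $Lt\le1/2$, then Wang's Harnack inequality \cite{Wang}, in the R\'enyi form of \cite{AC1}, gives
\begin{equation}\label{eq:harnack}
\Ren_r\big(P_t(x,\cdot)\|P_t(y,\cdot)\big)\le\frac{rL|x-y|^2}{2(1-e^{-2Lt})}\le\frac{r|x-y|^2}{2t}.
\end{equation}

\paragraph{Composite potentials.}
We say that $V=f+g$ has \emph{parameters} $(L,G,\Lambda)$ if $\nabla f$ is $L$-Lipschitz, $g$ is convex and $G$-Lipschitz, and $\nabla g$ is $\Lambda$-Lipschitz. We put $K=L+G^2$. The choice $g=0$ covers every potential with a Lipschitz gradient. For $\pi\propto e^{-V}$,
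\begin{equation}\label{eq:score}
\log\E_\pi e^{b|\nabla f|^2}\le4Kbd\qquad\text{for }0\le b\le 1/(4K).
\end{equation}
This is a variant of the known sub-Gaussian bound for the score \cite{AC2}. To prove it, note that $V(x-v)\le V(x)-v\cdot\nabla f(x)+L|v|^2/2+G|v|$. Integrating $e^{-V(x-v)}$ in $x$ gives $\E_\pi e^{v\cdot\nabla f}\le e^{1/2+K|v|^2/2}$. Averaging over $v\sim N(0,I_d/(2K))$ gives $\E_\pi e^{|\nabla f|^2/(4K)}\le e^{1/2}2^{d/2}\le e^d$, and Jensen's inequality handles smaller $b$.

\paragraph{Moreau envelope.}
Let $g$ be convex and $G$-Lipschitz. For $\lambda>0$, let $g_\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$, with minimizer $\prox_{\lambda g}(x)$, and let $g_0=g$. Then $g_\lambda$ is convex and $G$-Lipschitz, and $\nabla g_\lambda(x)=(x-\prox_{\lambda g}(x))/\lambda$ is $1/\lambda$-Lipschitz. Moreover \cite{DMP},
\begin{equation}\label{eq:moreau}
0\le g_\theta-g_\lambda\le G^2\lambda/2\qquad\text{for }0\le\theta\le\lambda .
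\end{equation}

\section{Main Results}

We first compare one graded block with the exact diffusion from the same starting point. No isoperimetric assumption is needed for this.

\begin{lemma}[One graded block]\label{lem:block}
For every $r\ge2$ there is a constant $c_r\ge4$ with the following property. Let $V=f+g$ have parameters $(L,G,\Lambda)$, and let $Q$ be the transition kernel of a graded block of length $S$ with $n$ steps. Suppose that
\[
\ell\ge5\log(1+n+d+\Lambda S),\qquad KS\ell^3\le1,\qquad n^2\ge c_rd .
\]
Then, for every $x\in\R^d$,
\[
\Ren_r\big(Q(x,\cdot)\,\|\,P_S(x,\cdot)\big)\le c_r\,\ell^9\,\frac{d+S|\nabla f(x)|^2}{n^2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. Its main step compares $\log Q\phi$ with $\log P_S\phi$ for test functions with values in $[e^{-\ell},1]$. For these, the first two derivatives of $P_s\phi$ are bounded by multiples of $P_s\phi$ itself, so the weak error satisfies a closed differential inequality. For $S=1$, steps of size $h$ at distance $s$ from the end of the block produce error at the rate $hs^{-3/2}$. The grid \eqref{eq:grid} has $h\asymp s^{2/3}/n$, which makes this rate integrable.

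We now state the tracking recursion. At the first stage, $\pi_0$ may be any probability measure.

\begin{theorem}[Tracking with graded blocks]\label{thm:tracking}
For every $q\in[2,\infty)$ there is a constant $c=c(q)$ with the following property. Let $V_i=f_i+g_i$ have parameters $(L_i,G_i,\Lambda_i)$, put $K_i=L_i+G_i^2$, and let $\pi_i\propto e^{-V_i}$ satisfy an LSI with constant $C_i$. Let stage $i$ have length $T_i\le2C_i$ and consist of $m_i$ graded blocks with $n_i$ steps each. Suppose that, for some $\ell_i$,
\begin{equation}\label{eq:conditions}
\ell_i\ge5\log(1+n_i+d+\Lambda_iT_i),\qquad m_i\ge\ell_i^3K_iT_i,\qquad n_i^2\ge c\,\ell_i^9\,(d+C_iK_i).
\end{equation}
Then, with $\alpha_i=9qC_i/T_i$ and $\gamma_i=9qm_i/T_i$,
\begin{equation}\label{eq:new}
\Ren_q(\mu_i\|\pi_i)\le e^{-T_i/(4qC_i)}\,\Ren_q(\mu_{i-1}\|\pi_{i-1})
+c\,\ell_i^9\,\frac{m_id}{n_i^2}
+\Sh_{\alpha_i,\gamma_i}(\pi_{i-1}\|\pi_i).
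\end{equation}
The last term is at most $\Ren_{\alpha_i}(\pi_{i-1}\|\pi_i)$.
\end{theorem}

\begin{proof}
We drop the index $i$ from the parameters. Norms of functions are taken with respect to $\pi_i$ unless another measure is shown. Put
\[
S=\frac Tm,\qquad p=q'\le2,\qquad r=4q,\qquad \beta=(r')^2,\qquad \theta=\frac S{qC}\le1,\qquad \omega=\frac T{4qC}\le\frac14 .
\]
Also put $\eta=c_r\ell^9/n^2$ and $\Upsilon=\eta(d+S|\nabla f|^2)$. If $c$ is large enough, then \eqref{eq:conditions} implies the hypotheses of Lemma~\ref{lem:block}, together with $LS\le1/2$, $\eta\le1$ and $320\,qCK\eta\le1$.

\emph{Step 1: a pointwise bound.} Let $\psi\ge0$. We apply \eqref{eq:dual} twice, first with Lemma~\ref{lem:block} and then with \eqref{eq:harnack}. For all $x,y$ this gives
\[
Q\psi(x)\le e^{\Upsilon(x)}\big(P_S\psi^{r'}(x)\big)^{1/r'}\le e^{\Upsilon(x)+2q|x-y|^2/S}\big(P_S\psi^{\beta}(y)\big)^{1/\beta}.
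\]
Moreover, $\Upsilon(x)\le2\Upsilon(y)+2\eta SL^2|x-y|^2\le2\Upsilon(y)+|x-y|^2/S$. Define the monotone map $\mathcal M\psi=e^{2\Upsilon}(P_S\psi^\beta)^{1/\beta}$. Then $Q\psi(x)\le e^{3q|x-y|^2/S}\mathcal M\psi(y)$, and in particular $Q\psi\le\mathcal M\psi$. Hence, for $\phi\ge0$,
\begin{equation}\label{eq:pointwise}
Q^m\phi(x)\le e^{3q|x-y|^2/S}\,\mathcal M^m\phi(y).
\end{equation}

\emph{Step 2: hypercontractivity of $\mathcal M$.} Let $a\in[p,4]$. Since
\[
\frac\beta a\le\frac{1-1/q}{1-1/(2q)}\le1-\frac1{2q},
\]
we have $a(1+\theta)-\beta\le(a-\beta)(1+2q\theta)\le(a-\beta)e^{2S/C}$. So \eqref{eq:hyper}, applied to $\psi^\beta$, gives $\|(P_S\psi^\beta)^{1/\beta}\|_{a(1+\theta)}\le\|\psi\|_a$. Next, \eqref{eq:score} with $b=80qC\eta$ gives
\[
\log\|e^{2\Upsilon}\|_{40/\theta}\le2\eta d+8KS\eta d\le10\eta d .
\]
For $\theta\in[0,1]$ we have $e^{\theta/2}\le1+0.65\,\theta$, and therefore $e^{-\theta/2}-(1+\theta)^{-1}\ge\theta/10$. H\"older's inequality now yields $\|\mathcal M\psi\|_{ae^{\theta/2}}\le e^{10\eta d}\|\psi\|_a$. Write $p_u=pe^{u\omega}$. Since $m\theta/2=2\omega$ and $p_2\le4$, we may iterate $m$ times:
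\begin{equation}\label{eq:Mhyper}
\|\mathcal M^m\phi\|_{p_2}\le e^{10m\eta d}\|\phi\|_p .
\end{equation}

\emph{Step 3: the change of target.} Let $\phi\ge0$ satisfy $\|\phi\|_p\le1$, and put $F=\mathcal M^m\phi$. Let $(X,Y)$ be any pair with $X\sim\pi_{i-1}$. Define $\alpha_*$ by $\alpha_*'=e^{\omega/2}$, so that $\alpha_*\le1+2/\omega\le\alpha$. By \eqref{eq:pointwise} and H\"older's inequality,
\[
\|Q^m\phi\|_{L^{p_1}(\pi_{i-1})}\le\big\|e^{3q|X-Y|^2/S}\big\|_{p_1\alpha_*}\,\|F(Y)\|_{p_{3/2}} .
\]
Because $p\le p_1\le3$ and $\gamma=9q/S$, the first factor satisfies
\[
p\log\big\|e^{3q|X-Y|^2/S}\big\|_{p_1\alpha_*}\le\frac1\alpha\log\E e^{\alpha\gamma|X-Y|^2}.
\]
For the second factor, apply \eqref{eq:dual} at order $\alpha_*$ to the function $F^{p_{3/2}}$, and use \eqref{eq:Mhyper}:
\[
p\log\|F(Y)\|_{p_{3/2}}\le\Ren_{\alpha_*}(\law(Y)\|\pi_i)+p\log\|F\|_{p_2}\le\Ren_\alpha(\law(Y)\|\pi_i)+20m\eta d .
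\]
Finally, $p_1'\le q$, so \eqref{eq:dual} also gives
\[
p\log\mu_i(\phi)=p\log\mu_{i-1}(Q^m\phi)\le e^{-\omega}\Ren_q(\mu_{i-1}\|\pi_{i-1})+p\log\|Q^m\phi\|_{L^{p_1}(\pi_{i-1})}.
\]
Combine these bounds, take the supremum over $\phi$, and then take the infimum over $(X,Y)$. This proves \eqref{eq:new} when $c\ge20c_r$.
\end{proof}

We compare \eqref{eq:new} with \eqref{eq:old} at $q=2$. Our recursion charges a target update at the start of a stage and not at its end. The contraction exponent is $T/(8C)$ instead of $T/(12C)$. The target term is at most a R\'enyi divergence of order $18C/T$ instead of $24C/T$. With $m=\lceil\ell^3KT\rceil$ and $N=mn$, the discretization term is
\[
\widetilde O\Big(\frac{d\,(1+(L+G^2)T)^3}{N^2}\Big)\qquad\text{instead of}\qquad\frac{400\,d\,(L+\Lambda)^2T^2}{N}.
\]
The steps are not required to be smaller than $1/\Lambda$. The theorem does require enough steps per stage, through \eqref{eq:conditions}. For stages with very few steps, or of length much smaller than $1/K$, the bound \eqref{eq:old} can remain preferable.

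\subsection{Example: A drifting target}

The following case shows what the shift in \eqref{eq:shifted} gains.

\begin{corollary}\label{cor:drift}
Let $V$ have parameters $(L,G,\Lambda)$, and let its Gibbs measure satisfy an LSI with constant $C$. For $i\ge0$, let $V_i=V(\cdot-z_i)$ and $\pi_i\propto e^{-V_i}$, where $|z_i-z_{i-1}|\le vT$. Let every stage be one graded block of length $T\le2C$ with $n$ steps, and assume \eqref{eq:conditions} with $m_i=1$ and $\ell_i=\ell$. Then
\[
\Ren_q(\mu_i\|\pi_i)\le e^{-iT/(4qC)}\Ren_q(\mu_0\|\pi_0)+\frac{5qc\,\ell^9Cd}{Tn^2}+45q^2Cv^2 .
\]
\end{corollary}

\begin{proof}
In \eqref{eq:shifted}, take $Y=X+z_i-z_{i-1}$, which has law $\pi_i$. The last term of \eqref{eq:new} is then at most $9qv^2T$. Iterate, and use $\sum_{j\ge0}e^{-jT/(4qC)}\le5qC/T$.
\end{proof}

Consider a Gaussian target on $\R^2$ with covariance $\operatorname{diag}(C,1/L)$, where $C,L\ge1$, moving at speed $v$ in the direction $(1,1)$. The last term of \eqref{eq:old} is at least $6CLv^2T$. After many stages it contributes at least $72\,C^2Lv^2$ to the iterated bound. This exceeds the corresponding term in Corollary~\ref{cor:drift} by a factor of order $CL$. The order $Cv^2$ is correct. Indeed, even for the exact diffusion, the lag of the mean in the first coordinate tends to $vT/(\sqrt2(e^{T/C}-1))\asymp Cv$, which forces a divergence $\gtrsim Cv^2$.

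\section{LMC with successive Moreau envelopes}

In this section $\pi\propto e^{-f-g}$, and we assume the following.
\begin{itemize}[leftmargin=*]
\item The gradient $\nabla f$ is $L_f$-Lipschitz.
\item The function $g$ is convex and $G$-Lipschitz. It need not be differentiable.
\item The measure $\pi$ satisfies an LSI with constant $\CL$.
\end{itemize}
Put $K=L_f+G^2$ and $\kappa=\CL K$. Enlarging $\CL$ if necessary, we assume $\kappa\ge1$. Let $\pi^\lambda\propto e^{-f-g_\lambda}$, so that $\pi^0=\pi$. For $\lambda>0$ the potential $f+g_\lambda$ has parameters $(L_f,G,1/\lambda)$. If $\lambda\le1/K$, then \eqref{eq:moreau} and the Holley--Stroock principle show that $\pi^\lambda$ satisfies an LSI with constant $2\CL$.

\subsection{R\'enyi divergence between the smoothed targets}

\begin{lemma}\label{lem:stability}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $\lambda,\theta\ge0$ and $\alpha>1$, we have $\Ren_\alpha(\pi^\lambda\|\pi^\theta)\le\alpha G^4\max(\lambda,\theta)^2/32$.
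\item Let $q\ge2$, $G^2\lambda\le1$ and $\Ren_q(\mu\|\pi^\lambda)\le1$. Then $\Ren_q(\mu\|\pi)\le c'\big(\Ren_q(\mu\|\pi^\lambda)+G^4\lambda^2\big)$, where $c'$ depends only on $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:moreau}, $g_\theta-g_\lambda$ takes values in an interval of length $b=G^2\max(\lambda,\theta)/2$. Let $F(z)=\log\E_{\pi^\theta}e^{z(g_\theta-g_\lambda)}$. Its second derivative is a variance of $g_\theta-g_\lambda$, so $F''\le b^2/4$. Thus $F(z)-b^2z^2/8$ is concave and vanishes at $0$. It follows that $(\alpha-1)\Ren_\alpha(\pi^\lambda\|\pi^\theta)=F(\alpha)-\alpha F(1)\le\alpha(\alpha-1)b^2/8$.

(b) On $[0,\infty)$, the function $\Psi_q(z)$ is comparable to $(z-1)^2+|z-1|^q$, with constants depending on $q$. Let $\rho=d\mu/d\pi^\lambda$ and $w=d\pi^\lambda/d\pi$. Since $|\log w|\le G^2\lambda/2\le1/2$, we have $\pi\le2\pi^\lambda$ and $|\rho w-1|\le2|\rho-1|+G^2\lambda$. Hence $\int\Psi_q(\rho w)\,d\pi$ is at most a $q$-dependent multiple of $\int\Psi_q(\rho)\,d\pi^\lambda+G^4\lambda^2$. The claim follows because $\Ren_q(\mu\|\pi^\lambda)\le1$.
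\end{proof}

\subsection{Convergence analysis}

Algorithm~\ref{alg} makes the same updates as \cite[Algorithm~1]{XZZ}, with a different schedule. Each update uses one gradient of $f$ and one proximal map of $g$.

\begin{algorithm}[htbp]
\caption{Successive Moreau envelopes with graded blocks}\label{alg}
\begin{algorithmic}[1]
\Require Initial law $\mu_0$; parameters $(\lambda_i,T_i,m_i,n_i)$ for $1\le i\le M$
\State Draw $X\sim\mu_0$
\For{$i=1,\dots,M$}
\For{$j=1,\dots,m_i$}
\For{$k=n_i,n_i-1,\dots,1$}
\State $h\gets T_i\,(k^3-(k-1)^3)/(m_in_i^3)$
\State $X\gets X-h\nabla(f+g_{\lambda_i})(X)+\sqrt{2h}\,\xi$ \Comment{fresh $\xi\sim N(0,I_d)$}
\EndFor
\EndFor
\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:moreau}
For every $q\in[2,\infty)$ there is a constant $c_*=c_*(q)$ with the following property. Let $\Ren_q(\mu_0\|\pi)\le R_0<\infty$, and define
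\[
I=\lceil4q\log(1+R_0)\rceil,\qquad \epsilon_i=\min\{1,e^{-(i-I)/(8q)}\},\qquad \ell_i=c_*\log(2\kappa d/\epsilon_i).
\]
Run Algorithm~\ref{alg} with
\[
\lambda_i=\frac{\sqrt{\epsilon_i}}K,\qquad T_i=2\CL,\qquad m_i=\lceil2\kappa\ell_i^3\rceil,\qquad n_i=\Big\lceil c_*\ell_i^6\sqrt{\kappa d/\epsilon_i}\Big\rceil .
\]
Given $\epsilon\in(0,1)$, let $M$ be the first index with $\epsilon_M\le\epsilon/c_*$. Then $\Ren_q(\mu_M\|\pi)\le\epsilon$. Up to a factor depending only on $q$, the total number of updates is at most
\[
\kappa^{3/2}\sqrt d\,\Big(\frac{\log^9(2\kappa d/\epsilon)}{\sqrt\epsilon}+\log(1+R_0)\log^9(2\kappa d)\Big).
\]
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:tracking} with $\pi_0=\pi$, $\pi_i=\pi^{\lambda_i}$ and $C_i=2\CL$, and take $c_*$ large. We first check \eqref{eq:conditions}. Put $z=2\kappa d/\epsilon_i\ge2$. Then $T_i/\lambda_i\le z$ and $n_i\le2c_*^7z^7$, so
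\[
5\log(1+n_i+d+T_i/\lambda_i)\le5\log(5c_*^7z^7)\le c_*\log z=\ell_i .
\]
The second condition holds by the choice of $m_i$. The third holds because $n_i^2\ge c_*^2\ell_i^{12}\kappa d$.

The discretization term in \eqref{eq:new} is at most $3c\,\epsilon_i/c_*^2\le\epsilon_i$. We have $\alpha_i=9q$, and $\epsilon_j\le e^{(i-j)/(8q)}\epsilon_i$ for $j\le i$. So Lemma~\ref{lem:stability}(a) bounds the target term by $(9q/32)e^{1/(8q)}\epsilon_i\le q\epsilon_i/2$. Thus $x_i=\Ren_q(\mu_i\|\pi_i)$ satisfies $x_i\le e^{-1/(4q)}x_{i-1}+q\epsilon_i$. For $i\ge I$ it follows that
\[
x_i\le e^{-i/(4q)}R_0+q\epsilon_i\sum_{j\ge0}e^{-j/(8q)}\le\epsilon_i+q(8q+1)\epsilon_i\le9q^2\epsilon_i .
\]
In particular $x_M\le1$, and Lemma~\ref{lem:stability}(b) gives $\Ren_q(\mu_M\|\pi)\le c'(9q^2+1)\epsilon_M\le\epsilon$.

Stage $i$ takes $m_in_i\le6c_*\ell_i^9\kappa^{3/2}\sqrt{d/\epsilon_i}$ updates. The first $I$ stages have $\epsilon_i=1$. After that $\epsilon_i$ decreases geometrically, and $\epsilon_M\ge\epsilon/(2c_*)$. Summing over $i$ gives the stated count.
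\end{proof}

The schedule does not depend on $\epsilon$; only the stopping index does. Orders below $2$, including KL and the order $4/3$ used in \cite{XZZ}, follow by monotonicity.

\begin{remark}[Penalties that are not Lipschitz]
Theorem~4.4 of \cite{XZZ} is stated under abstract hypotheses that do not require $g$ to be Lipschitz. They include a uniform LSI for $\pi^\lambda$ and imply $\Ren_2(\pi^\lambda\|\pi)\le2C_{\mathrm R}\lambda^2$ for small $\lambda$. We do not obtain the rate $\epsilon^{-1/2}$ in that generality, but there is still a gain. For small $\epsilon$, take $\lambda=\sqrt{\epsilon/(4C_{\mathrm R})}$. Apply Theorem~\ref{thm:moreau} to the target $\pi^\lambda$ at accuracy $\epsilon/4$, with smooth part $f+g_\lambda$, no Lipschitz part, and $R_0=\Ren_2(\mu_0\|\pi^\lambda)$. The weak triangle inequality $\Ren_{4/3}(\mu\|\pi)\le2\Ren_2(\mu\|\pi^\lambda)+\Ren_2(\pi^\lambda\|\pi)$ \cite[Lemma~2.1]{XZZ} then gives $\Ren_{4/3}\le\epsilon$. With the other constants fixed, this takes $\widetilde O(\sqrt d\,\epsilon^{-5/4})$ updates instead of $O(d\epsilon^{-2})$.
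\end{remark}

\subsection{Optimality and comparison with fixed-parameter MYULA}

The upper bounds in \cite[Section~4.3]{XZZ} for the successive scheme and for MYULA have the same leading term. The next result, together with Theorem~\ref{thm:moreau}, separates the two schemes. It is stated in KL divergence, so it applies at every R\'enyi order $q>1$.

\begin{proposition}\label{prop:lower}
Let $\mu$ be the law after $N$ updates \eqref{eq:lmc} for the potentials $f+g_{\lambda_k}$, with arbitrary deterministic step sizes $h_k>0$ and Moreau parameters $\lambda_k>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $f=|x|^2/2$, $g=0$ and $\mu_0=N(0,(1+\frac1{2q})I_d)$ with $q\ge2$. If $\KL(\mu\|\pi)\le\epsilon$, then $N\ge\sqrt{d/(6\epsilon)}-2q$.
\item Let $d=1$, $f=x^2/2$ and $g=|x|$. There is a universal $h_*>0$ such that, for every initial law,
\begin{equation}\label{eq:laststep}
\KL(\mu\|\pi)\gtrsim\Big(\frac h{\log(1/h)}\Big)^{3/2},\qquad h=\min(h_N,h_*).
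\end{equation}
If $\mu_0=N(4,1/2)$, the step size is constant, and $\KL(\mu\|\pi)\le\epsilon$ with $\epsilon$ small, then $N\gtrsim\epsilon^{-2/3}/\log(1/\epsilon)$.
\end{enumerate}
Both of these initial laws have finite $\Ren_q$ divergence from the respective targets.
\end{proposition}

\begin{proof}
(a) After $k$ steps the law is $N(0,(1+a_k)I_d)$, where
\[
a_k=(1-h_k)^2a_{k-1}+h_k^2\ge\frac{a_{k-1}}{1+a_{k-1}} .
\]
The inequality comes from minimizing over $h_k$. Hence $1/a_k\le1+1/a_{k-1}$, and $a_N\ge1/(N+2q)$. The function $a-\log(1+a)$ is increasing, and it is at least $a^2/3$ on $[0,1/2]$. So $\KL(\mu\|\pi)=\frac d2(a_N-\log(1+a_N))\ge d/(6(N+2q)^2)$.

(b) Two integrations by parts on $(0,\infty)$ and the Riemann--Lebesgue lemma show that $z^2\int\cos(zx)\,\pi(dx)$ has a positive limit as $z\to\infty$. On the other hand, $\mu$ is the convolution of a probability measure with $N(0,2h)$, so $|\int\cos(zx)\,\mu(dx)|\le e^{-hz^2}$. Put
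\[
R^2=\frac{2\log(1/h)}h,\qquad \varphi(x)=\int_1^2\cos(Rzx)\,dz .
\]
Then $|\varphi|\le\min\{1,2/(R|x|)\}$, so $\pi(\varphi^2)\lesssim1/R$. If $h_*$ is small, then $\pi(\varphi)\gtrsim R^{-2}$ and $|\mu(\varphi)|\le h^2\le\pi(\varphi)/2$. For $\theta\in[0,1]$, the variational formula for KL and the bound $e^{-u}\le1-u+u^2$ on $[-1,1]$ give
\[
\KL(\mu\|\pi)\ge-\theta\mu(\varphi)-\log\pi(e^{-\theta\varphi})\ge\tfrac12\theta\pi(\varphi)-\theta^2\pi(\varphi^2).
\]
Taking $\theta$ to be a small multiple of $1/R$ yields $\KL(\mu\|\pi)\gtrsim R^{-3}$, which is \eqref{eq:laststep}.

Now let the step size be a constant $h$. For small $\epsilon$, \eqref{eq:laststep} forces $h\lesssim\epsilon^{2/3}\log(1/\epsilon)$, and in particular $h<1$. Let $b_k$ be the mean after $k$ steps. Since $g_\lambda'\le1$, we have $b_k+1\ge(1-h)(b_{k-1}+1)$, so $b_N+1\ge5(1-Nh)$. The target is centered and $1$-strongly log-concave, so Talagrand's inequality gives $|b_N|\le\sqrt{2\epsilon}\le1$. Therefore $Nh\ge3/5$, and the bound on $N$ follows.
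\end{proof}

Part (a) has $\kappa=1$, so it shows that Theorem~\ref{thm:moreau} is optimal in $d$ and $\epsilon$ up to logarithms. The bound \eqref{eq:laststep} also applies to the schedule of \cite[Theorem~4.4]{XZZ}. Its last step is of order $1/N$, so that schedule too needs $\widetilde\Omega(\epsilon^{-2/3})$ updates on this target. Note that the separation is caused by the step sizes: part (b) allows arbitrary Moreau parameters.

The same examples show that the middle term of \eqref{eq:new} is sharp in $d$ and $N$, and that equal steps do not suffice. In (a), a stage of length $1/2$ started from $\pi$ ends with $a_N\ge\frac14\sum_kh_k^2\ge1/(16N)$, so its error is $\gtrsim d/N^2$ on any grid. In (b), take one stage of length $1$ with $\mu_0=\pi_0=\pi_1=\pi^{1/N}$. If \eqref{eq:new} held for equal steps, Lemma~\ref{lem:stability}(b) would give $\KL(\mu_1\|\pi)=\widetilde O(N^{-2})$, contradicting \eqref{eq:laststep}.

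\subsection{A nonconvex example class}

The assumptions of this section hold for the whole class of \cite[Proposition~4.5]{XZZ}. There the smooth part is $f_0+W$, where $f_0$ is $\sigma$-strongly convex, $W$ is bounded, and both have Lipschitz gradients. Strong convexity and the Holley--Stroock principle give $\CL=e^{\operatorname{osc}W}/\sigma$. The class includes lasso, total-variation, group-sparse, hinge and nuclear-norm penalties. For $g=\|x\|_1$ we have $G=\sqrt d$. With the other constants fixed, \eqref{eq:oldcomplexity} is then of order $d^3/\epsilon^2$, while Theorem~\ref{thm:moreau} gives $\widetilde O(d^2/\sqrt\epsilon)$.

\section{Conclusion}

With graded step sizes, LMC tracks composite log-Sobolev targets with a R\'enyi error of second order in the step size. Up to logarithms, a convex $G$-Lipschitz term costs no more in our bound than a smooth term of curvature $G^2$. This determines the dependence on dimension and accuracy for LMC with successive Moreau envelopes of a Lipschitz penalty. We have not optimized the powers of the logarithms, and we make no claim that the power of $\kappa$ is optimal.

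\appendix

\section{Technical appendix: proof of Lemma~\ref{lem:block}}\label{app}

\subsection{Reductions and basic estimates}

The process $X_{St}/\sqrt S$ solves \eqref{eq:diffusion} for the potential $V(\sqrt S\,\cdot)$, and the Euler scheme rescales in the same way. The parameters become $(LS,G\sqrt S,\Lambda S)$, the gradient of $f$ is multiplied by $\sqrt S$, and R\'enyi divergences are unchanged. We may therefore assume $S=1$, $L\le1/2$ and $n\ge2$. We work in two regimes:
\begin{itemize}[leftmargin=3em]
\item[(R1)] $g=0$, $G=\Lambda=0$, and $\ell\ge4$ is arbitrary;
\item[(R2)] $G^2\ell^3\le1$ and $\ell\ge5\log(1+n+d+\Lambda)$.
\end{itemize}
Both have $\ell\ge4$ and $G\ell^{3/2}\le1$. The hypotheses of Lemma~\ref{lem:block} give (R2). Regime (R1) will control the tail of the density ratio. Fix the starting point $x$, and put
\[
\Gamma=\sqrt{\ell d}+|\nabla f(x)| .
\]

\begin{proposition}\label{prop:log}
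For every Borel function $\phi:\R^d\to[e^{-\ell},1]$,
\[
|\log Q\phi(x)-\log P_1\phi(x)|\lesssim
\begin{cases}\sqrt\ell\,\Gamma/n&\text{in (R1)},\\ \ell^4\,\Gamma/n&\text{in (R2)}.\end{cases}
\]
\end{proposition}

In proving this we may assume that $\phi$, $\nabla g$ and $\nabla^2f$ are smooth, with bounded derivatives of all orders. For $\phi$, use approximation in $L^1(Q(x,\cdot)+P_1(x,\cdot))$. For $f$ and $g$, Gaussian mollification preserves the parameters and the convexity of $g$. The mollified gradients converge uniformly, so both transition laws converge weakly.

Write $\lfloor r\rfloor=t_k$ for $r\in[t_k,t_{k+1})$, and let $(\mathcal F_r)$ be the filtration of $B$. Let $\hX$ and $Z$ be the interpolated schemes for $V$ and for $f$, both started at $x$:
\[
d\hX_r=-\nabla V(\hX_{\lfloor r\rfloor})\,dr+\sqrt2\,dB_r,\qquad dZ_r=-\nabla f(Z_{\lfloor r\rfloor})\,dr+\sqrt2\,dB_r .
\]
We denote by $P^0_r$ and $Q^0$ the semigroup and the block kernel for $f$ alone. The heat semigroup is $H_r\psi(y)=\E\psi(y+\sqrt{2r}\,\xi)$, where $\xi\sim N(0,I_d)$. For a scalar or vector function $\psi$, we abbreviate
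\[
[\psi]_t=\|\psi(Z_t)\|_{\ell'} .
\]

We use two elementary inequalities. First, $\|U\|_p\le\|U\|_1^{1/p}\|U\|_\infty^{1-1/p}$ shows that
\begin{equation}\label{eq:interp}
0\le U\le e^{3\ell}b\ \text{ and }\ \E U\le b\quad\Longrightarrow\quad\|U\|_p\lesssim b\quad\text{for }1\le p\le\frac{\ell}{\ell-2}.
\end{equation}
Second, It\^o's formula for $|\cdot|^p$ gives, for adapted matrix integrands and $p\ge2$,
\begin{equation}\label{eq:ito}
\Big\|\int\Xi_r\,dB_r\Big\|_p^2\le p\int\|\Xi_r\|_p^2\,dr .
\end{equation}
Since $L\le1/2$, the equation for $Z$ gives $\sup_{t\le1}\|Z_t-x\|_{2\ell}\le2(|\nabla f(x)|+2\sqrt{\ell d})$. Hence
\begin{equation}\label{eq:gradmoment}
\|\nabla f(Z_t)\|_{2\ell}+\|\nabla V(Z_t)\|_{2\ell}\lesssim\Gamma .
\end{equation}

By Girsanov's theorem, the law of $\hX$ on $[0,t]$ is the law of $Z$ weighted by
\[
D_t=\exp\Big(-\frac1{\sqrt2}\int_0^t\nabla g(Z_{\lfloor r\rfloor})\cdot dB_r-\frac14\int_0^t|\nabla g(Z_{\lfloor r\rfloor})|^2dr\Big).
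\]
Since $|\nabla g|\le G$ and $G^2\ell\le1$, exponential martingale bounds and \eqref{eq:ito} give
\begin{equation}\label{eq:girsanov}
\|D_t\|_{2\ell}+\|1/D_t\|_{2\ell}\lesssim1,\qquad\|D_t-D_r\|_\ell\lesssim G\sqrt{\ell\,|t-r|}.
\end{equation}
Combine \eqref{eq:interp}, \eqref{eq:gradmoment} and \eqref{eq:girsanov} with H\"older's inequality. For any $\psi$, and any $v$ with values in $[e^{-\ell},1]$, we obtain
\begin{equation}\label{eq:compare}
\E|\psi(\hX_t)|\lesssim[\psi]_t,\qquad[v]_t\asymp\E v(Z_t)\asymp\E v(\hX_t),\qquad[v\nabla f]_t\lesssim\Gamma\,\E v(Z_t).
\end{equation}
Here the bound $\E v(Z_t)\lesssim\E v(\hX_t)$ uses \eqref{eq:interp} under the weighted law, with density $1/D_t$. The same argument for the two exact diffusions gives
\begin{equation}\label{eq:compareP}
(P_rv^{\ell'})^{1/\ell'}+(P^0_rv^{\ell'})^{1/\ell'}\lesssim P_rv\qquad(0\le r\le1).
\end{equation}

\subsection{Derivatives of the semigroup}

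\begin{lemma}\label{lem:derivatives}
In both regimes, for $0<s\le1$,
\[
|\nabla P_s\phi|\lesssim\sqrt{\ell/s}\;P_s\phi,\qquad|\nabla^2P_s\phi|\lesssim(\ell/s)\,P_s\phi .
\]
\end{lemma}

\begin{proof}
Let $F$ be smooth with bounded derivatives, let $0<r\le1$, and write $\langle F\rangle_r=(P_r|F|^{\ell'})^{1/\ell'}$. Since $\nabla^2V\succeq-LI_d$, the Jacobian $\mathsf J_a$ of the flow of \eqref{eq:diffusion} has operator norm at most $e^{La}$. In particular, $|\nabla P_rF|\lesssim P_r|\nabla F|$. The Bismut--Elworthy--Li formula \cite{EL} states that
\[
\nabla P_rF=\E[F(X_r)\,\mathsf W],\qquad \mathsf W=\frac1{\sqrt2\,r}\int_0^r\mathsf J_a^\top dB_a .
\]
By \eqref{eq:ito}, $\|M\mathsf W\|_\ell\lesssim\sqrt{\ell/r}\,|M|$ for every fixed matrix $M$. If $F$ is vector valued, the Hilbert--Schmidt pairing of $\nabla P_rF$ with $M$ equals $\E[F(X_r)\cdot M\mathsf W]$. So, for scalar or vector $F$,
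\begin{equation}\label{eq:bismut}
|\nabla P_rF|\lesssim\sqrt{\ell/r}\,\langle F\rangle_r .
\end{equation}
Together with \eqref{eq:compareP}, this proves the gradient bound.

For scalar $F$, differentiating the Kolmogorov equation in space gives
\[
\nabla P_rF=P_r\nabla F-\int_0^rP_a\big(\nabla^2V\,\nabla P_{r-a}F\big)\,da .
\]
Apply \eqref{eq:bismut} to each term. We have $\|\nabla^2V\|_{\rm op}\le1+\Lambda$, and Jensen's inequality gives $\langle\nabla P_{r-a}F\rangle_a\lesssim\langle\nabla F\rangle_r$. This yields the first of the two bounds
\begin{equation}\label{eq:hessian}
|\nabla^2P_rF|\lesssim(1+\Lambda)\min\big\{\sqrt{\ell/r}\,\langle\nabla F\rangle_r,\ (\ell/r)\langle F\rangle_r\big\}.
\end{equation}
The second follows by applying the first to $P_{r/2}F$ over time $r/2$, and then using \eqref{eq:bismut}. The same bounds hold for $P^0$ with $\Lambda=0$. This proves the lemma in (R1).

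In (R2) we remove the factor $1+\Lambda\le e^\ell$ by Duhamel's formula,
\[
P_s\phi=P^0_{s/2}P_{s/2}\phi-\int_0^{s/2}P^0_rF_r\,dr,\qquad F_r=\nabla g\cdot\nabla P_{s-r}\phi .
\]
By \eqref{eq:hessian} for $P^0$ and \eqref{eq:compareP}, the Hessian of the first term is $\lesssim(\ell/s)P_s\phi$. For $r\le s/2$, \eqref{eq:bismut} and \eqref{eq:hessian} give
\[
|F_r|\lesssim G\sqrt{\ell/s}\,P_{s-r}\phi,\qquad|\nabla F_r|\lesssim e^\ell(\ell/s)\,P_{s-r}\phi .
\]
Using \eqref{eq:hessian} for $P^0$ and \eqref{eq:compareP} again, we get
\[
|\nabla^2P^0_rF_r|\lesssim\ell^{3/2}\min\Big\{\frac G{r\sqrt s},\ \frac{e^\ell}{s\sqrt r}\Big\}P_s\phi .
\]
Integrate the first bound over $r\ge e^{-3\ell}s/2$ and the second over the remaining $r$. The result is $\lesssim(G\ell^{5/2}+\ell^{3/2}e^{-\ell/2})s^{-1/2}P_s\phi\lesssim(\ell/s)P_s\phi$.
\end{proof}

\subsection{Integration by parts for the scheme}

Direct integration by parts for $\hX$ would differentiate $\nabla g$ and bring in a power of $\Lambda$. We integrate by parts for $Z$ instead, and split the Girsanov density over dyadic time scales. Part (b) below plays the role of Meyer's inequality \cite{Nualart}: it has no factor of $d$.

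\begin{lemma}\label{lem:ibp}
Let $0<t\le1$ and $A\ge1$. All functions below are $C^1$, and they and their gradients have at most polynomial growth.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In both regimes, every vector field $F$ satisfies
\[
|\E\Div F(\hX_t)|\lesssim\sqrt{\ell d/t}\;[F]_t+n^{-3}[\Div F]_t .
\]
\item In (R2), let the vector field $\zeta$ satisfy $|\zeta|\le A$ and $|\nabla\zeta|\le A^2$. Then every scalar $\psi$ satisfies
\[
|\E(\zeta\cdot\nabla\psi)(\hX_t)|\lesssim\ell^2A^2\big(t^{-1/2}[\psi]_t+n^{-3}[\nabla\psi]_t\big).
\]
\item In (R2), let $\tau\in[0,1]$ and write $\bar y=y-\tau\nabla f(y)$. Let $\tilde g$ be a translate of $g$ or a function $H_rg$. Let $v$ take values in $[e^{-\ell},1]$ and satisfy $|\nabla v|\le Av$. Then
\[
\big[\,y\mapsto v(y)\Delta\tilde g(\bar y)\,\big]_t\lesssim\big(\sqrt{\ell d/t}+A\big)\,\E v(Z_t).
\]
\end{enumerate}
\end{lemma}

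\begin{proof}
Fix $a\in[0,t)$ and a vector $e$, and put $\chi_r=(r-a)_+/(t-a)$. The path $Z_r+\delta\chi_re$ solves the equation for $Z$ with $dB_r$ replaced by $dB_r+\beta_r\,dr$, where
\[
\sqrt2\,\beta_r=\delta\dot\chi_re+\nabla f(Z_{\lfloor r\rfloor}+\delta\chi_{\lfloor r\rfloor}e)-\nabla f(Z_{\lfloor r\rfloor}).
\]
The process $\beta$ is adapted, bounded, and zero before time $a$. Apply Girsanov's theorem and differentiate at $\delta=0$. This gives
\begin{equation}\label{eq:baseibp}
\begin{gathered}
\E[\nabla\psi(Z_t)\mid\mathcal F_a]=\E[\psi(Z_t)W_a\mid\mathcal F_a],\\
W_a=\frac1{\sqrt2}\int_a^t\Big(\frac{I_d}{t-a}+\chi_{\lfloor r\rfloor}\nabla^2f(Z_{\lfloor r\rfloor})\Big)dB_r .
\end{gathered}
\end{equation}
The integrand has operator norm at most $2/(t-a)$. So by \eqref{eq:ito}, every $\mathcal F_a$-measurable matrix or row vector $M$ satisfies
\begin{equation}\label{eq:weight}
\|MW_a\|_\ell\lesssim\sqrt{\ell/(t-a)}\;\|M\|_\ell .
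\end{equation}

Let $r_j=(1-2^{-j})t$ and $J=\lceil6\log_2n\rceil$. Then $r_j-r_{j-1}=t-r_j$ and $\sqrt{t-r_J}\le n^{-3}$. In (R2) we also have $J\lesssim\ell$. For an adapted vector process $U$, telescoping along the $r_j$ and applying \eqref{eq:baseibp} to each term gives
\begin{equation}\label{eq:dyadic}
\begin{split}
\E[U_t\cdot\nabla\psi(Z_t)]={}&\E\Big[\psi(Z_t)\Big(U_0\cdot W_0+\sum_{j=1}^J(U_{r_j}-U_{r_{j-1}})\cdot W_{r_j}\Big)\Big]\\
&+\E[(U_t-U_{r_J})\cdot\nabla\psi(Z_t)].
\end{split}
\end{equation}

(a) Use \eqref{eq:dyadic} with $\psi=F_i$ and $U_r=D_re_i$, where $e_i$ is the $i$th basis vector, and sum over $i$. The vector that multiplies $F(Z_t)$ is $W_0+\sum_j(D_{r_j}-D_{r_{j-1}})W_{r_j}$. By \eqref{eq:girsanov} and \eqref{eq:weight}, its $L^\ell$ norm is
\[
\lesssim\sqrt{\ell d/t}+JG\ell\sqrt d\lesssim\sqrt{\ell d/t}.
\]
Also $\|D_t-D_{r_J}\|_\ell\lesssim n^{-3}$. H\"older's inequality finishes the proof.

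(b) Let $\zeta_r=\E[\zeta(Z_t)\mid\mathcal F_r]$. The Malliavin derivative of $Z_t$ is $\sqrt2$ times a product of matrices $I_d-h\nabla^2f$, with step lengths $h$ adding up to at most $1$. Its operator norm is therefore at most $\sqrt2e^L$. By the Clark--Ocone formula \cite{Nualart}, $d\zeta_r=\Xi_r\,dB_r$ with $|\Xi_r|\lesssim A^2$. Take $U_r=D_r\zeta_r$. Then $|U_0|\le A$, and \eqref{eq:ito} and \eqref{eq:girsanov} give
\[
\|U_r-U_a\|_\ell\le\|D_r\|_{2\ell}\|\zeta_r-\zeta_a\|_{2\ell}+A\|D_r-D_a\|_\ell\lesssim A^2\sqrt{\ell\,|r-a|}.
\]
By \eqref{eq:weight}, the factor that multiplies $\psi(Z_t)$ in \eqref{eq:dyadic} has $L^\ell$ norm $\lesssim A\sqrt{\ell/t}+J\ell A^2$. Also $\|U_t-U_{r_J}\|_\ell\lesssim\sqrt\ell A^2n^{-3}$. H\"older's inequality again finishes the proof.

(c) Let $b(y)=\nabla\tilde g(\bar y)$, so that $|b|\le1$. Since $\nabla^2\tilde g\succeq0$ and $I_d-\tau\nabla^2f\succeq I_d/2$,
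\[
\Div b(y)=\tr\big[\nabla^2\tilde g(\bar y)(I_d-\tau\nabla^2f(y))\big]\ge\tfrac12\Delta\tilde g(\bar y)\ge0 .
\]
By \eqref{eq:baseibp}, \eqref{eq:weight} and \eqref{eq:compare},
\[
\E(v\Div b)(Z_t)=\E[(vb)(Z_t)\cdot W_0]-\E(b\cdot\nabla v)(Z_t)\lesssim\big(\sqrt{\ell d/t}+A\big)\E v(Z_t).
\]
This is the claim with $L^1$ in place of $L^{\ell'}$. The right side is at least $e^{-\ell}$, and $0\le v(y)\Delta\tilde g(\bar y)\le d\Lambda\le e^{2\ell}$. So \eqref{eq:interp} gives the claim in $L^{\ell'}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}

For $t\in[0,1]$, write $s=1-t$, $u=P_s\phi$ and $\nu(t)=\E u(\hX_t)$. Then $\nu(0)=P_1\phi(x)$ and $\nu(1)=Q\phi(x)$. For $t\in(t_k,t_{k+1})$, It\^o's formula gives
\[
\nu'(t)=\E\,\mathsf e(\hX_{t_k},\hX_t),\qquad\mathsf e(y,z)=(\nabla V(z)-\nabla V(y))\cdot\nabla u(z).
\]
By Lemma~\ref{lem:derivatives}, we can choose $A\asymp\sqrt{\ell/s}$, with $A\ge1$, such that
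\[
|\nabla u|\le Au/2,\qquad|\nabla^2u|\le A^2u/2 .
\]

\emph{Step 1: the two ends of the block.} By \eqref{eq:gradmoment}--\eqref{eq:compare} and H\"older's inequality,
\[
|\nu'(t)|\le\|D_t\|_{2\ell}\,\|\nabla V(Z_t)-\nabla V(Z_{t_k})\|_{2\ell}\,[\nabla u]_t\lesssim\Gamma\sqrt{\ell/s}\;\nu(t).
\]
Since $t_1\le3/n$, the intervals $[0,t_1]$ and $[1-n^{-2},1]$ contribute $\lesssim\sqrt\ell\,\Gamma/n$ to $\int|\nu'|/\nu$.

From now on, let $t\in(t_k,t_{k+1})$ with $k\ge1$ and $s\ge n^{-2}$. Put $h=t_{k+1}-t_k$ and $\tau=t-t_k\le h$. The index $j=n-k$ satisfies $j\ge2$, $s\ge(j/(2n))^3$ and $h\le3j^2/n^3$. The steps are decreasing, so
\begin{equation}\label{eq:mesh}
n^{-3}\le h\le12s^{2/3}/n,\qquad t_k\ge t/2,\qquad t\ge1/n .
\end{equation}
Define
\[
\mathcal E_1=\frac{h\sqrt\ell\,\Gamma}{s\sqrt t}\,\nu(t),\qquad\mathcal E_2=\frac{h\,\ell^3\,\Gamma}{s^{3/2}\,t}\,\nu(t)\ge\mathcal E_1 .
\]
We shall show that $|\nu'(t)|\lesssim\mathcal E_1$ in (R1) and $|\nu'(t)|\lesssim\mathcal E_2$ in (R2). Every term that we bound by $\mathcal E_2$ vanishes when $g=0$.

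\emph{Step 2: removing $\nabla g$ from the current drift.} For $\theta\in[0,1]$, let $X^\theta$ agree with $\hX$ up to time $t_k$ and then have drift $-(\nabla f+\theta\nabla g)(\hX_{t_k})$. Thus $X^1_t=\hX_t$ and $|\partial_\theta X^\theta_t|\le hG$. Since $\|\nabla^2V\|_{\rm op}\le1+\Delta g$,
\[
|\nabla_z\mathsf e(y,z)|\le A(1+\Delta g(z))u(z)+A^2|\nabla V(z)-\nabla V(y)|\,u(z).
\]
As in \eqref{eq:girsanov}, the law of $X^\theta$ on $[0,t]$ has a density with respect to that of $Z$ whose $L^{2\ell}$ norm is $\lesssim1$. Use H\"older's inequality, \eqref{eq:gradmoment}, and Lemma~\ref{lem:ibp}(c) with $\tau=0$ and $v=u$. This gives
\[
\big|\nu'(t)-\E\,\mathsf e(\hX_{t_k},X_t^0)\big|\lesssim hG\Big(A\big(\sqrt{\ell d/t}+A\big)+A^2\Gamma\Big)\nu(t)\lesssim\mathcal E_2 .
\]

Given $\hX_{t_k}=y$, the point $X^0_t$ has the law of $Y=\bar y+\sqrt{2\tau}\,\xi$, where $\bar y=y-\tau\nabla f(y)$. Put
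\[
\bar u(y)=H_\tau u(\bar y),\qquad w(y)=H_\tau\nabla u(\bar y).
\]
The function $\bar u$ takes values in $[e^{-\ell},1]$. Since $y\mapsto\bar y$ is $3/2$-Lipschitz,
\begin{equation}\label{eq:ubar}
|w|\le A\bar u,\qquad|\nabla\bar u|\le A\bar u,\qquad|\nabla w|\le A^2\bar u .
\end{equation}
Also $\E\bar u(Z_{t_k})=\E u(Z_t)\asymp\nu(t)$, so \eqref{eq:compare} gives $[\bar u]_{t_k}\lesssim\nu(t)$ and $[\bar u\nabla f]_{t_k}\lesssim\Gamma\nu(t)$. We split $\E\,\mathsf e(y,Y)=F_c(y)+F_f(y)+F_g(y)$, where
\begin{gather*}
F_c(y)=\sum_{i=1}^d\operatorname{Cov}\big(\partial_iV(Y),\partial_iu(Y)\big),\\
F_f(y)=\big(H_\tau\nabla f(\bar y)-\nabla f(y)\big)\cdot w(y),\qquad F_g(y)=\big(H_\tau\nabla g(\bar y)-\nabla g(y)\big)\cdot w(y).
\end{gather*}
It remains to bound the expectations of these three functions at $y=\hX_{t_k}$.

\emph{Step 3: the covariance.} Let $\xi_\theta=\theta\xi+\sqrt{1-\theta^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. We use the Gaussian identity $\operatorname{Cov}(\psi_1(\xi),\psi_2(\xi))=\int_0^1\E[\nabla\psi_1(\xi)\cdot\nabla\psi_2(\xi_\theta)]\,d\theta$. Since $|\nabla^2V|\le\sqrt d+\Delta g$, it gives
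\[
|F_c(y)|\le hA^2\int_0^1\E\Big[\big(\sqrt d+\Delta g(\bar y+\sqrt{2\tau}\,\xi)\big)\,u(\bar y+\sqrt{2\tau}\,\xi_\theta)\Big]d\theta .
\]
The term with $\sqrt d$ contributes $\lesssim hA^2\sqrt d\,\nu(t)\lesssim\mathcal E_1$. For the other term, freeze $(\xi,\xi_\theta)$. Apply \eqref{eq:compare} and Lemma~\ref{lem:ibp}(c) at time $t_k$, with $\tilde g=g(\cdot+\sqrt{2\tau}\,\xi)$ and $v(y)=u(\bar y+\sqrt{2\tau}\,\xi_\theta)$. Averaging over $\xi_\theta$ turns $v$ into $\bar u$. So this term contributes $\lesssim hA^2(\sqrt{\ell d/t}+A)\nu(t)\lesssim\mathcal E_2$.

\emph{Step 4: the smooth part.} Let $\Theta=\int_0^\tau H_r\nabla^2f\,dr$. This symmetric matrix field satisfies $\|\Theta\|_{\rm op}\le h$. By the heat equation, its row-wise divergence is $H_\tau\nabla f-\nabla f$. Therefore
\[
F_f=\big(H_\tau\nabla f(\bar y)-H_\tau\nabla f(y)\big)\cdot w-\tr(\Theta\nabla w)+\Div(\Theta w).
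\]
By \eqref{eq:ubar}, the first two terms are bounded by $hA|\nabla f|\bar u$ and $h\sqrt dA^2\bar u$. Each contributes $\lesssim\mathcal E_1$. For the third term, we have $|\Theta w|\le hA\bar u$. Since $|H_\tau\nabla f-\nabla f|\le L\sqrt{2d\tau}$, we also have $|\Div(\Theta w)|\lesssim\sqrt dA^2\bar u$. Lemma~\ref{lem:ibp}(a) and \eqref{eq:mesh} give
\[
|\E\Div(\Theta w)(\hX_{t_k})|\lesssim\big(hA\sqrt{\ell d/t}+n^{-3}\sqrt dA^2\big)\nu(t)\lesssim\mathcal E_1 .
\]

\emph{Step 5: the Lipschitz part.} Let
\[
\Phi(y)=H_\tau g(\bar y)-g(y)=\int_0^\tau\Delta H_rg(\bar y)\,dr+g(\bar y)-g(y),\qquad\zeta=w/\bar u .
\]
By \eqref{eq:ubar}, $|\zeta|\le A$ and $|\nabla\zeta|\le2A^2$. Since $\nabla\Phi(y)=(I_d-\tau\nabla^2f(y))H_\tau\nabla g(\bar y)-\nabla g(y)$, we can write
\begin{equation}\label{eq:Fg}
F_g=\zeta\cdot\nabla(\Phi\bar u)-\Phi\,\zeta\cdot\nabla\bar u+\tau\big(\nabla^2f(y)\,H_\tau\nabla g(\bar y)\big)\cdot w .
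\end{equation}
We have $|g(\bar y)-g(y)|\le h|\nabla f(y)|$. So Lemma~\ref{lem:ibp}(c), with $\tilde g=H_rg$ and $v=\bar u$, gives
\[
[\Phi\bar u]_{t_k}\lesssim h\big(\sqrt{\ell d/t}+A+\Gamma\big)\nu(t)\lesssim\frac{h\Gamma}{\sqrt{ts}}\,\nu(t).
\]
The Lipschitz property of $g$ also gives $|\nabla\Phi|\le3G$ and $|\Phi|\le G(\sqrt{2d}+|\nabla f|)$. Hence
\[
[\nabla(\Phi\bar u)]_{t_k}\lesssim GA\Gamma\,\nu(t)\lesssim\frac\Gamma{\sqrt s}\,\nu(t).
\]
By Lemma~\ref{lem:ibp}(b), with $2A$ in place of $A$, the first term of \eqref{eq:Fg} contributes
\[
\lesssim\ell^2A^2\Big(\frac{h\Gamma}{t\sqrt s}+\frac{\Gamma}{n^3\sqrt s}\Big)\nu(t)\lesssim\mathcal E_2 .
\]
The other two terms are bounded by $A^2|\Phi|\bar u$ and $hA\bar u$, so they also contribute $\lesssim\mathcal E_2$.

\emph{Step 6: integration in time.} Steps 2--5 prove the stated bounds on $|\nu'(t)|$. By \eqref{eq:mesh}, the times not covered by Step 1 contribute to $\int|\nu'|/\nu$ at most a universal multiple of
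\[
\frac{\sqrt\ell\,\Gamma}n\int_0^1\frac{dt}{t^{1/2}(1-t)^{1/3}}\quad\text{in (R1)},\qquad\frac{\ell^3\Gamma}n\int_{1/n}^1\frac{dt}{t\,(1-t)^{5/6}}\quad\text{in (R2)}.
\]
The first integral is a finite constant. The second is $\lesssim1+\log n\lesssim\ell$. This proves Proposition~\ref{prop:log}.\qed

\subsection{From test functions to R\'enyi divergence}

We now prove Lemma~\ref{lem:block}. In this subsection $c$ denotes constants that depend only on $r$ and may change from line to line. Write $\mathsf p,\mathsf q,\mathsf p^0,\mathsf q^0$ for the laws $P_1(x,\cdot)$, $Q(x,\cdot)$, $P^0_1(x,\cdot)$, $Q^0(x,\cdot)$. All four are equivalent to Lebesgue measure. Let $\rho=d\mathsf q/d\mathsf p$ and $b=|\nabla f(x)|/n$.

\emph{A rough moment bound.} Put $\eta=1/(3(2r+1))$. Let $E$ be a Borel set of positive measure. Apply Proposition~\ref{prop:log} to $f$ alone, in regime (R1), with $\ell_0=4+\log(1/\mathsf p^0(E))$ in place of $\ell$ and with $\phi=\max(\mathbf 1_E,e^{-\ell_0})$. Since $\mathsf p^0(\phi)\le2\mathsf p^0(E)$, there is a universal constant $c_0$ such that
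\[
\mathsf q^0(E)\le2\mathsf p^0(E)\exp\big(c_0\ell_0\sqrt d/n+c_0\sqrt{\ell_0}\,b\big).
\]
If $c_r$ is large, then $n^2\ge c_rd$ implies $c_0\sqrt d/n\le\eta/2$. Also $c_0\sqrt{\ell_0}\,b\le\eta\ell_0/2+cb^2$. Thus $\mathsf q^0(E)\le ce^{cb^2}\mathsf p^0(E)^{1-\eta}$.

Since $G\le1$, Girsanov's theorem and H\"older's inequality give $\mathsf q(E)\le c\,\mathsf q^0(E)^{1-\eta}$ and $\mathsf p^0(E)\le c\,\mathsf p(E)^{1-\eta}$. Together these bounds yield
\[
\mathsf q(E)\le ce^{cb^2}\,\mathsf p(E)^{1-3\eta}.
\]
For $E=\{\rho>z\}$ we have $\mathsf q(E)\ge z\,\mathsf p(E)$, so $\mathsf p(\rho>z)\le(ce^{cb^2}/z)^{2r+1}$. Integrating this tail bound gives
\begin{equation}\label{eq:rough}
\|\rho\|_{L^{2r}(\mathsf p)}\le ce^{cb^2}.
\end{equation}

\emph{The second-order bound.} Let $\delta=c_1\ell^4\Gamma/n$ be the bound of Proposition~\ref{prop:log} in (R2), where $c_1\ge1$ is universal. Then
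\[
\delta\ge\max(b,1/n),\qquad\delta^2\lesssim\ell^9\,\frac{d+|\nabla f(x)|^2}{n^2}.
\]
So it suffices to show that $\Ren_r(\mathsf q\|\mathsf p)\le c\delta^2$. If $\delta\ge1/4$, this follows from \eqref{eq:rough}, which gives $\Ren_r(\mathsf q\|\mathsf p)\le c(1+b^2)$.

Suppose that $\delta<1/4$. For every Borel set $E$, Proposition~\ref{prop:log} with $\phi=\max(\mathbf 1_E,e^{-\ell})$ gives
\[
\mathsf q(E)\le e^\delta\big(\mathsf p(E)+e^{-\ell}\big),\qquad\mathsf p(E)\le e^\delta\big(\mathsf q(E)+e^{-\ell}\big).
\]
Apply the first inequality to $\{\rho>e^{2\delta}\}$ and the second to $\{\rho<e^{-2\delta}\}$. Each of these sets has $\mathsf p$-measure at most $e^{2\delta}e^{-\ell}/(e^\delta-1)\le2n^{-4}$, because $e^{-\ell}\le n^{-5}$ and $\delta\ge1/n$. Outside the two sets, $\Psi_r(\rho)\le c\delta^2$. On them we use $\Psi_r(\rho)\le\rho^r+r$, the Cauchy--Schwarz inequality, and \eqref{eq:rough} with $b\le1/4$. We obtain
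\[
(r-1)\Ren_r(\mathsf q\|\mathsf p)\le\int\Psi_r(\rho)\,d\mathsf p\le c\delta^2+cn^{-2}\le c\delta^2 .
\]
Undoing the rescaling replaces $|\nabla f(x)|^2$ by $S|\nabla f(x)|^2$, and Lemma~\ref{lem:block} follows.\qed

\end{document}
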